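# Minimax error probabilities for the number of mean-square derivatives of a Gaussian process observed on a regular grid

Claude

*Autonomous unpublished manuscript*

## Abstract

A real Gaussian process with $r_0$ mean-square derivatives, the last one Hölder of order $\beta_0\in\,]0,1[$, is observed at the points $k/n$. Blanke and Vial bounded the probability of misestimating $r_0$, assuming local nondeterminism and a condition on the covariance off the diagonal. We determine the asymptotics of the minimax probability of error between two classes of smoothness $r+b$ and $r+1+a$, where $0<a,b<1$ and the class constants are large enough. Put $g=1+a-b$.

Under both assumptions, minus the logarithm of this probability is equivalent to $(1-b+\min(a,\frac12))\,n\ln n$. Under local nondeterminism alone, it has order $n^{2g}\ln n$, $n$ or $n\ln n$, according as $g<\frac12$, $g=\frac12$ or $g>\frac12$. If both assumptions are replaced by two-sided bounds on the increments, with a ratio $\kappa>1$ outside a countable set, the probability itself has order $(n^{-g}\sqrt{\ln n})^d$. Here $d$ is the least dimension of a Euclidean space in which $([0,1],|t-s|^b)$ embeds with distortion $\kappa$, and $d=\lfloor 1/b\rfloor+1$ for large $\kappa$.

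For unknown $\beta_0$, one quadratic estimator is strongly consistent in all three settings. We give nearly matching lower bounds for consistent estimators (uniformly consistent ones in the third setting).

## 1 Introduction

Let $X=\{X(t),\,t\in[0,1]\}$ be a Gaussian process with $r_0$ derivatives in quadratic mean, the last of which has Hölder exponent $\beta_0$. Blanke and Vial (2008) constructed an estimator of $r_0$ from interpolation errors on a few regular grids of mesh about $1/n$. Its probability of error is
$$O\big(\exp(-c\min(n/\ln n,\ n^{2-2\beta_0}))\big).\tag{1.1}$$
Besides the Hölder condition (H), they assume local nondeterminism (N) and a bound (D) on a derivative of the covariance off the diagonal, which goes back to Gladyshev (1961).

Their later papers (2011, 2014) use quadratic variations on a single design and replace (N) by local stationarity. There the bound becomes $e^{-cn}$ for $\beta_0<\frac12$, and for every $\beta_0$ under a higher-order version of (D). These are the best bounds we know for this problem, and they come without lower bounds. Optimal error exponents have been studied for other integer parameters, such as the order of an autoregression (Boucheron and Gassiat, 2006) or of a mixture (Gassiat and Naulet, 2026).

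We find how far (1.1) can be improved, and how the answer depends on the assumptions. Let $R_n$ be the minimax probability of error for deciding, from $X(0),X(1/n),\dots,X(1)$, between $(r_0,\beta_0)=(r,b)$ and $(r_0,\beta_0)=(r+1,a)$. With $g=1+a-b$ and large enough class constants, the results are as follows.

| Assumptions | Minimax error |
|---|---|
| (H), (N), (D) | $-\ln R_n\sim(1-b+\min(a,\frac12))\,n\ln n$ |
| (H), (N), $g>\frac12$ | $-\ln R_n\sim(g-\frac12)\,n\ln n$ |
| (H), (N), $g=\frac12$ | $-\ln R_n\asymp n$ |
| (H), (N), $g<\frac12$ | $-\ln R_n\asymp n^{2g}\ln n$ |
| (H), two-sided increment bounds with a large ratio | $R_n\asymp(n^{-g}\sqrt{\ln n})^{\lfloor1/b\rfloor+1}$ |

The rate in the fourth line is attained by thresholding a maximum of finite differences, and not by thresholding their quadratic mean. The integer in the last line is the smallest dimension containing a curve of von Koch type with exponent $b$. Such curves were studied by Kahane (1981), Assouad (1983) and Talagrand (1992).

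Section 2 gives the assumptions and examples. Section 3 contains inequalities for finite differences and a lower bound valid for every test. In Section 4 we state the minimax theorem and then treat unknown $\beta_0$. In that case, under (H) and (N), dropping (D) costs nothing at first order if $r_0=0$ or $\beta_0\ge\frac12$. Otherwise no consistent estimator retains (1.1) for all processes. The proofs are in Section 5.

## 2 The general framework

### 2.1 Assumptions

We write $K$ for the covariance of $X$, $\|\cdot\|$ for the norm of $L^2(P)$, and $\mathrm{sd}$ for a standard deviation. Derivatives are taken in quadratic mean. Let $r_0\in\mathbb N_0$, $\beta_0\in\,]0,1[$, $L\ge1$ and $\kappa>1$.

**Assumption 2.1 (H).** $X$ has continuous derivatives up to order $r_0$, with $\|X^{(j)}(t)\|\le L$ for $j\le r_0$, and
$$\|X^{(r_0)}(t)-X^{(r_0)}(s)\|\le L|t-s|^{\beta_0}.$$

**Assumption 2.2 (N).** For $0\le s<t<s'\le1$,
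$$\mathrm{sd}\big(X(t)\mid X(x),\,x\notin\,]s,s'[\big)\ge \frac1L\Big(\frac{(s'-t)(t-s)}{s'-s}\Big)^{r_0+\beta_0}.$$

**Assumption 2.3 (D).** On $]0,1[^2\setminus\{s=t\}$, the derivative $K^{(r_0+1,r_0+1)}(s,t)$ exists and is bounded in modulus by $L^2|t-s|^{2\beta_0-2}$.

**Assumption 2.4 (Q$_\kappa$).** For each interval $I\subset[0,1]$ of length at most $1/L$, there is $\sigma_I\ge1/L$ such that
$$\sigma_I|t-s|^{\beta_0}\le\mathrm{sd}\big(X^{(r_0)}(t)-X^{(r_0)}(s)\big)\le\kappa\,\sigma_I|t-s|^{\beta_0},\qquad s,t\in I.$$

The first three are conditions A2.1(i)–(ii), A2.1(iv) and A2.2(ii) of Blanke and Vial (2008), with a common constant. Their A2.2(i) implies (D). We do not need their additional condition on the mean. All our lower bounds use centered processes, so they remain valid if it is imposed.

We consider three families of classes:

- $\mathcal G(r_0,\beta_0,L)$, defined by (H), (N) and (D);
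- $\mathcal H(r_0,\beta_0,L)$, defined by (H) and (N);
- $\mathcal Q_\kappa(r_0,\beta_0,L)$, defined by (H) and (Q$_\kappa$).

The positive constants $c,C$, and the meaning of "$n$ large", may depend on the parameters of the classes. In the upper bounds they do not depend on the process or on the threshold.

### 2.2 Examples

**Example 1** *Integrated fractional Brownian motion.* Let $B_{r,\beta}$ be the $r$-fold integral from $0$ of a standard fractional Brownian motion of index $\beta$. It is self-similar of index $r+\beta$. It satisfies (H), (D) and (Q$_\kappa$) with $L=1$. It satisfies (N) for some $L$, by Plaskota, Ritter and Wasilkowski (2002); see also Example 1 of Blanke and Vial (2008).

**Example 2** *Independent sums.* If $X$ satisfies (N) and $Y$ is an independent Gaussian process, then $X+Y$ satisfies the same inequality. Indeed, a conditional variance is the infimum of the variances of linear prediction errors, and adding $Y$ cannot decrease any of them.

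**Example 3** *Local stationarity.* Suppose that the mean is $C^{r_0+1}$, and that $\|X^{(r_0)}(s)-X^{(r_0)}(t)\|^2/|s-t|^{2\beta_0}$ converges uniformly, as $s\to t$, to a positive continuous function of $t$. This is the setting of Blanke and Vial (2014) without their off-diagonal condition. For every $\kappa>1$, we then have $X\in\mathcal Q_\kappa(r_0,\beta_0,L)$ for some $L$.

**Example 4** *Curves of von Koch type.* Let $\kappa_m(\beta)$ be the infimum of the $\kappa$ for which there is a map $\varphi:[0,1]\to\mathbb R^m$ with
$$|t-s|^\beta\le|\varphi(t)-\varphi(s)|\le\kappa|t-s|^\beta .\tag{2.1}$$
We set $\kappa_m(\beta)=\infty$ if there is no such map, in particular for $m=0$. If $\xi$ is standard Gaussian in $\mathbb R^m$, the process $\langle\xi,\varphi(t)\rangle$ satisfies (Q$_\kappa$). We use two known facts, valid for $0<\beta<1$:

- $\kappa_m(\beta)<\infty$ if and only if $m>1/\beta$ (Assouad, 1983);
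- $\kappa_m(\beta)\to1$ as $m\to\infty$ (Kahane, 1981, for $\beta=\frac12$; Talagrand, 1992).

Also $\kappa_m(\beta)>1$. Indeed, a finite infimum is attained by compactness, and $\kappa=1$ would give fractional Brownian motion a covariance of finite rank.

## 3 Results on finite differences

For a function or process $f$, put $[f]=(f(k/n))_{0\le k\le n}$. For a vector $y$, put $\Delta y_k=y_{k+1}-y_k$. If $f$ has $j$ continuous derivatives, then
$$n^j\Delta^j[f]_k=\int_{[0,1]^j}f^{(j)}\Big(\frac{k+s_1+\dots+s_j}{n}\Big)\,ds.\tag{3.1}$$
Our statistics are built from $v_{r,k}=n^{r+1}\Delta^{r+2}[X]_k$, $0\le k\le n-r-2$:
$$S_r=\Big(\frac1n\sum_kv_{r,k}^2\Big)^{1/2},\qquad T_r=\max_k|v_{r,k}|.$$
Clearly $S_r\le T_r$. We write $\Psi(x)=P(|Z|\le x)$ for $Z\sim N(0,1)$.

### 3.1 A preliminary result

Fix $r\in\mathbb N_0$, $\alpha\in\,]0,1]$ and $n\ge r+2$. Let $\mathcal B_\alpha$ be the set of $f\in C^\infty[0,1]$ such that $|f^{(j)}|\le1$ for $j\le r+1$ and $|f^{(r+1)}(t)-f^{(r+1)}(s)|\le|t-s|^\alpha$. For $y\in\mathbb R^{n+1}$ put
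$$|y|_\alpha=\max\Big\{\max_{j\le r}n^j|\Delta^jy_0|,\ \max_k n^{r+1+\alpha}|\Delta^{r+1}y_k|\Big\}.$$
The next lemma is a variant of Favard's interpolation theorem (see de Boor, 1975).

**Lemma 3.1** *There is $A=A(r)\ge1$ such that, whenever $|y|_\alpha\le\tau$, one has $y=A\tau[f]$ for some $f\in\mathcal B_\alpha$.*

### 3.2 Upper and lower bounds for the probabilities of error

**Proposition 3.1** *Assume (H), and let $r<r_0$, $u>0$ and $n$ be large.*

*(a) One has $P(T_r>u)\le2n\exp(-u^2n^{2\beta_0}/(8L^2))$.*

*(b) If (D) holds and $u\ge2Ln^{-\beta_0}$, then $P(S_r>u)\le\exp(-cu^2n^{1+\min(2\beta_0,1)}/\ln n)$.*

**Proposition 3.2** *Assume (H), and let $u>0$ and $n$ be large. Put $x=un^{\beta_0-1}$ and $m=n-r_0-2$.*

*(a) Under (N), $P(T_{r_0}\le u)\le\Psi(Cx)^m$ and $P(S_{r_0}\le u)\le(Cx)^m$.*

*(b) Under (Q$_\kappa$), if $d\ge1$ and $\kappa<\kappa_{d-1}(\beta_0)$, then $P(S_{r_0}\le u)\le Cx^d$.*

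The two bounds on $T_r$ have a converse which applies to every test.

**Proposition 3.3** *Let $U=B_{r,b}$ with $0<b<1$, let $\xi\sim N(0,1)$ and $\tau\ge1$, and let $\psi:\mathbb R^{n+1}\to[0,1]$ be measurable. At least one of the following inequalities holds:*
$$\int_1^2E\,\psi(\lambda[U])\,d\lambda\ge\tfrac12\Psi\big(\tau n^{-(1+\alpha-b)}\big)^{n+1},\tag{3.2}$$
$$\sup_{f\in\mathcal B_\alpha}E\big(1-\psi(\xi[f])\big)\ge\tfrac16e^{-2A^2\tau^2}.\tag{3.3}$$

Thus a single large Gaussian coefficient can make a smooth process imitate a rough one. Condition (D) limits this effect but does not exclude it, since it still allows the components $\xi f$ with $f\in\mathcal B_1$.

## 4 Estimation of the parameter $r_0$

### 4.1 The minimax probability of error

Fix $r\in\mathbb N_0$ and $a,b\in\,]0,1[$, and put $g=1+a-b$. For $\mathcal F\in\{\mathcal G,\mathcal H,\mathcal Q_\kappa\}$, define
$$R_n(\mathcal F)=\inf_{\tilde r}\ \sup_{X\in\mathcal F(r,b,L)\,\cup\,\mathcal F(r+1,a,L)}P\big(\tilde r([X])\ne r_0\big),$$
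where the infimum is over all measurable estimators. Our main result is the following.

**Theorem 4.1** *Let $L$ be large enough, depending on $r,a,b$ and, in (iii), on $\kappa$. Then, as $n\to\infty$:*

*(i)* $\displaystyle-\ln R_n(\mathcal G)\sim\big(1-b+\min(a,\tfrac12)\big)\,n\ln n.$

*(ii) One has $-\ln R_n(\mathcal H)\asymp n^{2g}\ln n$ if $g<\frac12$, and $-\ln R_n(\mathcal H)\asymp n$ if $g=\frac12$. If $g>\frac12$,*
$$-\ln R_n(\mathcal H)=(g-\tfrac12)\,n\ln n-\tfrac12\,n\ln\ln n+O(n).$$

*(iii) If $\kappa_d(b)<\kappa<\kappa_{d-1}(b)$, then*
$$R_n(\mathcal Q_\kappa)\asymp\big(n^{-g}\sqrt{\ln n}\big)^d .$$

**Remarks**

- By Example 4, part (iii) covers every $\kappa>1$ other than the numbers $\kappa_m(b)$. For all large $\kappa$, one has $d=\lfloor1/b\rfloor+1$.
- The upper bounds are attained by answering $r$ when a statistic exceeds a threshold, and $r+1$ otherwise. The statistic is $S_r$ in (i), and $T_r$ in (ii) and (iii).
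- In (ii) with $g<\frac12$, every such rule based on $S_r$ has maximal error at least $\exp(-Cn^{2g})$; see the end of Section 5.5. The quadratic criterion therefore loses a factor $\ln n$ in the exponent.

### 4.2 Consistency and optimality for unknown exponents

We now use
$$\hat r=\min\{r\in\{0,\dots,n-2\}:\ S_r>\ln n\},$$
with $\hat r=n-1$ if this set is empty. Apart from normalizing factors and the range of $r$, this is the estimator of Blanke and Vial (2011, 2014).

**Theorem 4.2** *The following bounds hold for large $n$, uniformly on the class concerned.*

*(i) On $\mathcal G(r_0,\beta_0,L)$, and also on $\mathcal H(r_0,\beta_0,L)$ if $r_0=0$ or $\beta_0\ge\frac12$,*
$$P(\hat r\ne r_0)\le\exp\big(-(1-\beta_0+o(1))\,n\ln n\big).$$

*(ii) On $\mathcal H(r_0,\beta_0,L)$ with $r_0\ge1$ and $\beta_0<\frac12$, one has $P(\hat r\ne r_0)\le\exp(-cn^{2\beta_0}\ln^2n)$.*

*(iii) On $\mathcal Q_\kappa(r_0,\beta_0,L)$ with $\kappa<\kappa_{d-1}(\beta_0)$, one has $P(\hat r\ne r_0)\le C(n^{\beta_0-1}\ln n)^d$.*

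*Moreover, for each process in any of these classes, almost surely $\hat r=r_0$ for all large $n$.*

Each bound has a converse which holds for a single process, the same for all $n$. We call a sequence of estimators $\tilde r_n$ *consistent on $\mathcal F$* if $P(\tilde r_n\ne r_0)\to0$ for every process in every class of the family $\mathcal F$. We call it *uniformly consistent* if the convergence is uniform on each class.

**Theorem 4.3** *Fix $r_0\in\mathbb N_0$ and $\beta_0\in\,]0,1[$. In each statement, $L$ is a suitable finite constant.*

*(i) There is $X\in\mathcal G(r_0,\beta_0,L)$ for which every sequence consistent on $\mathcal G$ satisfies*
$$\liminf_{n\to\infty}\frac{\ln P(\tilde r_n\ne r_0)}{n\ln n}\ge-(1-\beta_0).$$

*(ii) Let $r_0\ge1$ and $\beta_0<\frac12$. For every sequence consistent on $\mathcal H$, there is $X\in\mathcal H(r_0,\beta_0,L)$ such that, for each $\varepsilon>0$,*
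$$P(\tilde r_n\ne r_0)\ge\exp(-n^{2\beta_0+\varepsilon})\quad\text{for infinitely many }n.$$

*(iii) Let $\kappa_d(\beta_0)<\kappa<\kappa_{d-1}(\beta_0)$ and $\varepsilon>0$. There is $X\in\mathcal Q_\kappa(r_0,\beta_0,L)$ for which every sequence uniformly consistent on $\mathcal Q_\kappa$ satisfies*
$$P(\tilde r_n\ne r_0)\ge n^{-(1-\beta_0)d-\varepsilon}\quad\text{for all large }n.$$

**Remarks**

- For the locally stationary processes of Example 3, $\hat r$ is strongly consistent and its probability of error is $O(n^{-k})$ for every $k$. No off-diagonal condition is needed.
- If $\beta_0>\frac12$ and $\kappa$ is large, then $d=2$ and $(1-\beta_0)d<1$. By Theorem 4.3(iii), the probabilities of error need not be summable. Strong consistency therefore requires a separate argument in this setting.

## 5 Proofs

### 5.1 Proof of Lemma 3.1

We may take $\tau=1$. For $0\le k\le n-r$, let $P_k$ be the polynomial of degree at most $r$ with $P_k(i)=y_i$ for $k\le i\le k+r$. Comparing values at $k+1,\dots,k+r+1$ gives
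$$(P_{k+1}-P_k)(x)=\frac{\Delta^{r+1}y_k}{r!}\prod_{i=1}^r(x-k-i).$$
Fix a smooth function $\chi$ equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$. Put
$$h(t)=P_0(nt)+\sum_{k=0}^{n-r-1}\chi(nt-k)(P_{k+1}-P_k)(nt).$$
For $nt\in[k,k+1]$ with $k<n-r$, this equals $P_k(nt)+\chi(nt-k)(P_{k+1}-P_k)(nt)$. For $nt\ge n-r$, it equals $P_{n-r}(nt)$.

Hence $[h]=y$, $|h^{(r+1)}|\le Cn^{-\alpha}$ and $|h^{(r+2)}|\le Cn^{1-\alpha}$, with $C=C(r)$. It follows that
$$|h^{(r+1)}(t)-h^{(r+1)}(s)|\le2Cn^{-\alpha}\min(1,n|t-s|)\le2C|t-s|^\alpha .$$
By Newton's formula,
$$P_0(nt)=\sum_{j\le r}\frac{n^j\Delta^jy_0}{j!}\prod_{i=0}^{j-1}\Big(t-\frac in\Big).$$
So $h(0),\dots,h^{(r)}(0)$ are bounded in terms of $r$. By integration, so are $h,\dots,h^{(r)}$ on $[0,1]$. Take $f=h/A$ with $A$ large. ∎

### 5.2 Proof of Proposition 3.1

(a) By (3.1), $v_{r,k}$ is an average of increments of $X^{(r+1)}$ over intervals of length $1/n$ contained in $[k/n,(k+r+2)/n]$. Thus $\|v_{r,k}\|\le Ln^{-\beta_0}$, and $\|v_{r,k}\|\le L/n$ if $r<r_0-1$.

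A Gaussian variable $Y$ with $\|Y\|\le\sigma$ satisfies $P(|Y|>u)\le2e^{-u^2/(8\sigma^2)}$. For $u\ge2\sigma$ this follows by centering, and for $u<2\sigma$ the right side exceeds $1$. A union bound gives (a).

(b) We follow the row-sum method of Blanke and Vial (2008). Let $\Lambda$ be the largest eigenvalue of the covariance matrix of $(v_{r,k})_k$. If $r<r_0-1$, the trace gives $\Lambda\le L^2/n$.

Let $r=r_0-1$. If $|k-l|\ge2(r_0+1)$, the intervals associated with $k$ and $l$ are at distance at least $|k-l|/(2n)$. Condition (D) and the mean value theorem then give
$$|\mathrm{Cov}(v_{r,k},v_{r,l})|\le Cn^{-2\beta_0}(1+|k-l|)^{2\beta_0-2}.$$
For the other pairs this follows from the Cauchy–Schwarz inequality. Summing over $l$, we have in all cases $\Lambda\le Cn^{-\min(2\beta_0,1)}\ln n$.

Now $S_r$ is a $\sqrt{\Lambda/n}$-Lipschitz function of a standard Gaussian vector, and $ES_r\le Ln^{-\beta_0}\le u/2$. Gaussian concentration gives $P(S_r>u)\le\exp(-nu^2/(8\Lambda))$. ∎

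### 5.3 Proof of Proposition 3.2

Put $w_k=n^{r_0+\beta_0}\Delta^{r_0+2}[X]_k$. Then $T_{r_0}\le u$ means $\max_k|w_k|\le x$, and $S_{r_0}\le u$ means $\sum_kw_k^2\le nx^2$.

(a) We condition successively, as in Monrad and Rootzén (1995). For $0\le k<m$, the last observation in $\Delta^{r_0+2}[X]_k$ has coefficient $1$ and is taken at $t=(k+r_0+2)/n<1$. Applying (N) on $]t-\frac1n,t+\frac1n[$ gives
$$\mathrm{sd}(w_k\mid w_0,\dots,w_{k-1})\ge2^{-r_0-1}/L .$$
A Gaussian law of given variance puts most mass on $[-x,x]$ when it is centered. This proves the first bound.

The density of $(w_0,\dots,w_{m-1})$ is at most $C^m$. The ball of radius $x\sqrt n$ in $\mathbb R^m$ has volume at most $(2\pi e\,nx^2/m)^{m/2}$. This proves the second bound.

(b) We use the following lemma, proved in Section 5.8.

**Lemma 5.1** *Let $r\in\mathbb N_0$, $0<\beta<1$ and $\kappa<\kappa_{d-1}(\beta)$. There are an integer $M\ge d$ and $c>0$ with the following property. Let $V$ map $[0,M+r+2]$ into a Hilbert space and satisfy the inequalities (2.1), and put*
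$$z_k=\int_{[0,1]^r}V(k+s_1+\dots+s_r)\,ds.$$
*Then the $d$-th largest eigenvalue of the Gram matrix of $(\Delta^2z_k)_{0\le k\le M}$ is at least $c$.*

Consider a block $(w_k,\dots,w_{k+M})$. For large $n$, the interval $I=[k/n,(k+M+r_0+2)/n]$ has length at most $1/L$. Apply the lemma to
$$V(y)=\sigma_I^{-1}n^{\beta_0}\,(X^{(r_0)}-EX^{(r_0)})\big((k+y)/n\big).$$
By (3.1), the covariance matrix of the block has $d$ eigenvalues at least $c/L^2$. Projecting on the corresponding eigenvectors, we see that the block has Euclidean norm at most $\rho$ with probability at most $C\rho^d$, whatever its mean.

Choose $J\ge n/(2M+2)$ disjoint blocks. If $\sum_kw_k^2\le nx^2$, at least $J/2$ of them have norm at most $2x\sqrt{M+1}$. The expected number of such blocks is at most $CJx^d$. Markov's inequality gives the result. ∎

### 5.4 Proof of Proposition 3.3

The quantity $|[U]|_\alpha$ is the largest modulus of $n+1$ centered, jointly Gaussian variables. By (3.1), their standard deviations are at most $n^{1+\alpha-b}$.

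The inequality of Šidák (1967) states that $P(\bigcap_i\{|Y_i|\le\tau\})\ge\prod_iP(|Y_i|\le\tau)$ for every centered Gaussian vector. Hence
$$P(|[U]|_\alpha\le\tau)\ge\Psi\big(\tau n^{-(1+\alpha-b)}\big)^{n+1}.\tag{5.1}$$

Suppose that (3.3) fails. If $|y|_\alpha\le\tau$, write $y=A\tau[f]$ with $f\in\mathcal B_\alpha$. Then
$$\int_1^2(1-\psi(\lambda y))\,d\lambda=\frac1{A\tau}\int_{A\tau}^{2A\tau}(1-\psi(x[f]))\,dx\le\sqrt{2\pi}\,e^{2A^2\tau^2}E(1-\psi(\xi[f]))\le\frac12 .$$
So $\int_1^2\psi(\lambda[U])\,d\lambda\ge\frac12$ on the event in (5.1). Taking expectations gives (3.2). ∎

### 5.5 Proof of Theorem 4.1

Let $U=B_{r,b}$, $W=B_{r+1,a}$ and $\xi$ be independent. By Examples 1 and 2, for large $L$,
$$\lambda U+W\in\mathcal G(r,b,L)\ \ (1\le\lambda\le2),\qquad W+\xi f\in\mathcal H(r+1,a,L)\ \ (f\in\mathcal B_a).$$
For (D) in the first assertion, note that $W$ contributes the bounded covariance of $W^{(r+1)}$. If $f\in\mathcal B_1$, then $|f^{(r+2)}|\le1$, so that $W+\xi f\in\mathcal G(r+1,a,L)$.

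Given an estimator $\tilde r$, apply Proposition 3.3 to $\psi(y)=P(\tilde r(y+[W])\ne r)$. The left side of (3.2) is an average of probabilities of error at the processes $\lambda U+W$. The expectation in (3.3) is at most the probability of error at $W+\xi f$. Therefore, for all $\tau\ge1$,
$$R_n(\mathcal H)\ge\min\Big\{\tfrac16e^{-2A^2\tau^2},\ \tfrac12\Psi(\tau n^{-g})^{n+1}\Big\},\tag{5.2}$$
$$R_n(\mathcal G)\ge\min\Big\{\tfrac16e^{-2A^2\tau^2},\ \tfrac12\Psi(\tau n^{b-2})^{n+1}\Big\}.\tag{5.3}$$
We shall use $x/3\le\Psi(x)\le x$ for $0\le x\le1$, and $ce^{-x^2/2}/x\le1-\Psi(x)\le e^{-x^2/2}$ for $x\ge1$.

**(i)** Put $a_*=\min(a,\frac12)$. Answer $r$ if $S_r>n^{-a_*}\ln^2n$, and $r+1$ otherwise. Propositions 3.1(b) and 3.2(a) give
$$R_n(\mathcal G)\le\max\big\{e^{-cn\ln^3n},\ (Cn^{b-1-a_*}\ln^2n)^{n-r-2}\big\},$$
which is the required upper bound.

Taking $\tau=\sqrt n$ in (5.3) gives $R_n(\mathcal G)\ge\exp(-(\frac32-b)n\ln n-Cn)$. This settles the case $a\ge\frac12$. For $a<\frac12$ we use a standard change of measure, proved in Section 5.9.

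**Lemma 5.2** *Let $\rho>0$ and $X=\rho W+Y$, where $Y$ is centered Gaussian, independent of $W=B_{r+1,a}$, and $Y(0)=0$. Suppose that $X$ satisfies (H) with $(r_0,\beta_0)=(r,b)$. There is $C$ such that, for large $n$ and every Borel set $F$,*
$$P([X]\in F)\ge\exp(-gn\ln n-Cn)\,P(\rho[W]\in F).$$

Take $X=W+U$ and $F=\{\tilde r=r+1\}$. Either the probability of error at $W$ is at least $\frac12$, or that at $X$ is at least $\frac12\exp(-gn\ln n-Cn)$. This proves (i).

**(ii)** Answer $r$ if $T_r>\tau n^{-a}$, and $r+1$ otherwise. Propositions 3.1(a) and 3.2(a) give a constant $C_0$ such that
$$R_n(\mathcal H)\le\max\big\{2ne^{-\tau^2/(8L^2)},\ \Psi(C_0\tau n^{-g})^{n-r-2}\big\}.\tag{5.4}$$
It remains to choose $\tau$ in (5.2) and (5.4).

*Case $g<\frac12$.* In (5.2), take $\tau=n^g\sqrt{2\ln n}$. The second term is at least $\frac12(1-\frac1n)^{n+1}\ge\frac1{16}$, so $R_n(\mathcal H)\ge\exp(-Cn^{2g}\ln n)$.

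In (5.4), take $C_0\tau=n^g\sqrt{(1-2g)\ln n}$. The first term is at most $\exp(-cn^{2g}\ln n)$. The second is at most $\exp(-cn^{g+1/2}/\sqrt{\ln n})$, which is smaller because $g+\frac12>2g$.

*Case $g=\frac12$.* Take $\tau=\sqrt n$ in both inequalities. All four terms lie between $e^{-Cn}$ and $e^{-cn}$.

*Case $g>\frac12$.* Take $\tau^2=(g-\frac12)n\ln n/(4A^2)$ in (5.2), and $\tau^2=8L^2gn\ln n$ in (5.4). For large $n$, the minimum and the maximum are both given by their second terms. These equal
$$\exp\big(-(g-\tfrac12)n\ln n+\tfrac12n\ln\ln n+O(n)\big).$$

**(iii)** Use the same rule with $\tau^2=8L^2(gd+1)\ln n$. By Propositions 3.1(a) and 3.2(b), and since $S_r\le T_r$, its probabilities of error are at most $2n^{-gd}$ and $C(\tau n^{-g})^d$. This is the upper bound.

For the lower bound, choose $\kappa'\in\,]\kappa_d(b),\kappa[$. Choose $\varphi:[0,1]\to\mathbb R^d$, with $\varphi(0)=0$, satisfying (2.1) with exponent $b$ and constant $\kappa'$. Let $\Phi=(\Phi_1,\dots,\Phi_d)$ be its $r$-fold integral from $0$. By (3.1), $|[\Phi_i]|_a\le\kappa n^g$. Lemma 3.1 therefore gives $f_i\in\mathcal B_a$ with $[\Phi_i]=A\kappa n^g[f_i]$.

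Let $\xi$ now be standard Gaussian in $\mathbb R^d$ and independent of $W$. Put $\rho=\min(1,\kappa-\kappa')$ and
$$X=\rho W+\langle\xi,\Phi\rangle,\qquad X'=\rho W+\frac{\rho^2}{\sqrt d}\sum_{i=1}^d\xi_if_i .\tag{5.5}$$
The increments of $X^{(r)}$ have standard deviation between $|t-s|^b$ and $(\kappa'+\rho)|t-s|^b$. Those of $X'^{(r+1)}$ have standard deviation between $\rho|t-s|^a$ and $(1+\rho)\rho|t-s|^a$. Since $1+\rho\le\kappa'+\rho\le\kappa$, we have $X\in\mathcal Q_\kappa(r,b,L)$ and $X'\in\mathcal Q_\kappa(r+1,a,L)$ for large $L$, independent of $n$.

The vector $[X']$ is obtained from $[X]$ by replacing $\xi$ with $\delta\xi$, where
$$\delta=\frac{\rho^2}{\sqrt d\,A\kappa}\,n^{-g}.$$
Let $p_\delta$ be the density of $\delta\xi$, and put $\psi(x)=P(\tilde r([\rho W+\langle x,\Phi\rangle])\ne r)$ for $x\in\mathbb R^d$. The probabilities of error $e$ at $X$ and $e'$ at $X'$ satisfy
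$$e=\int\psi\,p_1,\qquad e'\ge\int(1-\psi)\,p_\delta .\tag{5.6}$$
On the ball $|x|\le\delta\sqrt{2d\ln(1/\delta)}$, we have $p_\delta\ge(2\pi)^{-d/2}\ge p_1$. Hence, for large $n$,
$$e+e'\ge P\Big(|\xi|\le\delta\sqrt{2d\ln(1/\delta)}\Big)\ge c\big(n^{-g}\sqrt{\ln n}\big)^d .$$
This completes the proof of the theorem. ∎

*The quadratic criterion.* We justify the last remark of Section 4.1. Consider the rule answering $r$ exactly when $S_r>u$. At $U+W$ we have $ES_r^2\le C_1n^{2-2b}$. If $u^2>2C_1n^{2-2b}$, the rule errs there with probability at least $\frac12$.

Otherwise take $f(t)=(2\pi^{r+2})^{-1}n^{-(r+1+a)}\cos(\pi nt)$. Then $f\in\mathcal B_a$ and $S_r(f)\ge cn^{-a}$. Since $S_r$ is a seminorm and $W$ is symmetric, $S_r(W+xf)\ge|x|S_r(f)$ with probability at least $\frac12$, for each real $x$. The probability of error at $W+\xi f$, with $\xi\sim N(0,1)$, is therefore at least $\frac12P(|\xi|>Cn^g)\ge\exp(-C'n^{2g})$.

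### 5.6 Proof of Theorem 4.2

For large $n$,
$$P(\hat r\ne r_0)\le P(S_{r_0}\le\ln n)+\sum_{r<r_0}P(S_r>\ln n).$$
By Proposition 3.2, the first term is at most $(Cn^{\beta_0-1}\ln n)^{n-r_0-2}$ under (N), and at most $C(n^{\beta_0-1}\ln n)^d$ in case (iii).

The sum is empty if $r_0=0$. By Proposition 3.1, it is always at most $\exp(-cn^{2\beta_0}\ln^2n)$. Under (D), it is at most $\exp(-cn^{1+\min(2\beta_0,1)}\ln n)$. This proves the three bounds. Those in (i) and (ii) are summable, which gives strong consistency in these cases.

It remains to prove strong consistency under (Q$_\kappa$). We control all the grids with $2^j\le n<2^{j+1}$ through one coarser grid. Choose $\theta\in\,]1/(2-\beta_0),1[$, then $\gamma\in\,]\theta\beta_0,\beta_0[$, then $\eta>0$ so small that
$$\theta(\beta_0+\eta)<\gamma,\qquad\theta(2-\beta_0-\eta)>1.\tag{5.7}$$
By Kolmogorov's criterion, $V=X^{(r_0)}$ has a version with $\gamma$-Hölder paths. Put
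$$Q_N^2=\frac1N\sum_{i=0}^{N-2}\Big(V\big(\tfrac{i+2}N\big)-2V\big(\tfrac{i+1}N\big)+V\big(\tfrac iN\big)\Big)^2 .$$
Proposition 3.2(b), applied to $V\in\mathcal Q_\kappa(0,\beta_0,L)$ with $d=1$, gives $P(Q_N\le N^{-\beta_0-\eta})\le CN^{-\eta}$. With $N_j=\lfloor2^{\theta j}\rfloor$, the Borel–Cantelli lemma shows that, almost surely,
$$Q_{N_j}>N_j^{-\beta_0-\eta}\quad\text{for all large }j.\tag{5.8}$$

Let $2^j\le n<2^{j+1}$ and $N=N_j$, with $j$ large. Put $p=\lfloor n/N\rfloor-r_0\ge1$, $k_i=\lfloor in/N\rfloor$ and $z_k=n^{r_0}\Delta^{r_0}[X]_k$. For $0\le i\le N-2$, we have $k_i+2p\le n-r_0$, so we may define
$$D_i=z_{k_i+2p}-2z_{k_i+p}+z_{k_i}=\sum_{l,l'=0}^{p-1}\Delta^2z_{k_i+l+l'} .$$
Each index occurs at most $p$ times in this sum. Thus $D_i^2\le2p^3\sum_{l=0}^{2p-2}(\Delta^2z_{k_i+l})^2$. As $k_{i+1}-k_i\ge p$, an index belongs to at most two of these windows. Since $\Delta^2z_k=v_{r_0,k}/n$,
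$$\frac1N\sum_iD_i^2\le\frac{4p^3}{nN}S_{r_0}^2\le\frac{4n^2}{N^4}S_{r_0}^2 .$$

By (3.1), for $q=0,1,2$, the variable $z_{k_i+qp}$ is almost surely an average of values of $V$ at points within $3(r_0+1)/n$ of $(i+q)/N$. Hence, for a finite random constant $C(\omega)$ independent of $n$,
$$Q_N\le C(\omega)n^{-\gamma}+2nN^{-2}S_{r_0}.$$
By (5.7) and (5.8), almost surely $S_{r_0}\ge cn^{\theta(2-\beta_0-\eta)-1}>\ln n$ for all large $n$. So eventually $\hat r\le r_0$. The probabilities $P(\hat r<r_0)$ are summable by Proposition 3.1(a), which completes the proof. ∎

### 5.7 Proof of Theorem 4.3

**(i)** With independent summands, put
$$X=B_{r_0,\beta_0}+\sum_{j\ge2}2^{-j}B_{r_0+1,1/j}.$$
The series has a continuous derivative of order $r_0+1$, so $X\in\mathcal G(r_0,\beta_0,L)$ for some $L$.

By consistency, $P(\tilde r_n=r_0+1)\to1$ for the process $2^{-j}B_{r_0+1,1/j}$. Lemma 5.2 then shows that the lower limit in (i) is at least $-(1-\beta_0+1/j)$. Let $j\to\infty$.

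**(ii)** Put $r=r_0-1$ and $Y_0=\xi_0+B_{r_0,\beta_0}$. Here $\xi_0,\xi_1,\dots$ are independent standard Gaussian variables, independent of $B_{r_0,\beta_0}$. The covariance matrix of $[Y_0]$ is nonsingular for every $n$, by (5.10) below.

We construct inductively $\epsilon_j\in\,]0,2^{-j}]$, $f_j\in\mathcal B_{\beta_0}$ and $n_1<n_2<\cdots$ such that $Y_j=Y_{j-1}+\epsilon_j\xi_jf_j$ satisfies
$$P\big(\tilde r_{n_i}([Y_j])\ne r_0\big)>\exp\big(-n_i^{2\beta_0+2/i}\big),\qquad1\le i\le j.\tag{5.9}$$

Suppose that $Y_{j-1}$ is constructed. Adding $\epsilon\xi_jf$ with $f\in\mathcal B_{\beta_0}$ changes each covariance by at most $\epsilon^2$. Nonsingular centered Gaussian laws depend continuously on their covariance, in total variation. We can therefore fix $\epsilon_j$ so small that the inequalities with $i<j$ persist for every such $f$.

Put $b=1-1/(j+1)$, let $U=B_{r,b}$ be independent of $Y_{j-1}$, and set
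$$\psi(y)=P\big(\tilde r_n(\epsilon_jy+[Y_{j-1}])\ne r\big).$$
Apply Proposition 3.3 with $\alpha=\beta_0$ and $\tau=n^{\beta_0+1/(j+1)}\sqrt{2\ln n}$. The right side of (3.2) is at least $\frac1{16}$. Each process $\epsilon_j\lambda U+Y_{j-1}$ belongs to a class $\mathcal H(r,b,L')$. So the left side of (3.2) tends to $0$, by consistency and dominated convergence.

Thus (3.3) holds for large $n$. Its right side is
$$\tfrac16\exp\big(-4A^2n^{2\beta_0+2/(j+1)}\ln n\big),$$
which eventually exceeds $\exp(-n^{2\beta_0+2/j})$. This provides $n_j$ and $f_j$.

The process $X=Y_0+\sum_j\epsilon_j\xi_jf_j$ satisfies (H) because $\sum_j\epsilon_j\le1$, and (N) by Example 2. On each fixed grid, the law of $[Y_j]$ converges to that of $[X]$ in total variation. Hence $X$ satisfies all the inequalities (5.9), with $\ge$ in place of $>$.

**(iii)** Use (5.5) with $r=r_0$, $b=\beta_0$ and $a\in\,]0,1[$ such that $ad<\varepsilon$. The process $X$ does not depend on $n$. The processes $X'$ stay in one class, so $e'\to0$. For $\delta\le1$ we have $p_1\ge\delta^dp_\delta$. By (5.6), for large $n$,
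$$e\ge\delta^d(1-e')\ge cn^{-(1+a-\beta_0)d}\ge n^{-(1-\beta_0)d-\varepsilon}.$$
∎

### 5.8 Proof of Lemma 5.1

Suppose that the lemma is false. For each $M\ge d$, there is then a map $V_M$ whose Gram matrix has $d$-th eigenvalue less than $1/M$. We may assume $V_M(0)=0$.

By (2.1), the kernels $\langle V_M(x),V_M(y)\rangle$ are bounded and equicontinuous on compact sets. A subsequence converges locally uniformly on $[0,\infty[^2$ to a positive semidefinite kernel. This is the kernel of a map $V$ from $[0,\infty[$ into a Hilbert space, which satisfies $V(0)=0$ and the inequalities (2.1). Define $z_k$ from $V$.

The $d$-th largest eigenvalue of a principal submatrix is at most that of the whole matrix. Passing to the limit, every finite Gram matrix of the vectors $\Delta^2z_k$ has rank at most $d-1$. These vectors therefore span a space $F$ of dimension at most $d-1$.

Let $\Pi$ be the orthogonal projection on $F^\perp$. The sequence $\Pi z_k$ has zero second differences, so it is affine in $k$. Since $\|z_k\|\le\kappa(k+r)^\beta$ and $\beta<1$, it is constant. Moreover, $\|V(x)-z_{\lfloor x\rfloor}\|\le\kappa(r+1)^\beta$. Hence $\sup_x\|\Pi V(x)\|\le C$.

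For $\ell\in\mathbb N$, define $\varphi_\ell:[0,1]\to F$ by $\varphi_\ell(t)=\ell^{-\beta}(I-\Pi)V(\ell t)$. Then $\varphi_\ell(0)=0$ and
$$|t-s|^\beta-2C\ell^{-\beta}\le\|\varphi_\ell(t)-\varphi_\ell(s)\|\le\kappa|t-s|^\beta .$$
As $F$ has finite dimension, the Arzelà–Ascoli theorem gives a limit map $[0,1]\to F$ satisfying (2.1). This contradicts $\kappa<\kappa_{d-1}(\beta)$. ∎

### 5.9 Proof of Lemma 5.2

Both processes vanish at $0$. Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $X$ and $\rho W$ at $1/n,\dots,1$.

By self-similarity, $(W(k/n))_k$ has the law of $2^{r+1+a}(W(k/(2n)))_k$. A covariance determinant is the product of the successive conditional variances. Applying (N) around each point $k/(2n)$ gives
$$\det\Sigma'\ge\big(cn^{-2(r+1+a)}\big)^n .\tag{5.10}$$

For $k\ge r+1$, replace $X(k/n)$ by $\Delta^{r+1}[X]_{k-r-1}$. This change of variables is triangular with unit diagonal. Hadamard's inequality, (3.1) and (H) give
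$$\det\Sigma\le L^{2n}n^{-2(r+b)(n-r)} .$$

By independence $\Sigma\ge\Sigma'$, so $\Sigma^{-1}\le\Sigma'^{-1}$. The ratio of the density of $N(0,\Sigma)$ to that of $N(0,\Sigma')$ is therefore everywhere at least
$$(\det\Sigma'/\det\Sigma)^{1/2}\ge\exp(-gn\ln n-Cn).$$
Integration gives the result. ∎
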